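\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{assumptions}[lemma]{Assumptions}

\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\renewcommand{\P}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\sgn}{sgn}

\title{Passing-Bablok regression for overlapping groups --\\ the exact rate of normal approximation in every design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block-Passing-Bablok regression compares two measurement methods through the slopes between measurements of different samples. Baumdicker and H\"olker gave a central limit theorem for the underlying count of slopes when the number of samples is fixed. Here we allow any number of groups, any group sizes and any overlap between groups. With overlap their count is not centred, and the offset of Passing and Bablok has to be included in it. Let $\nu$ be the number of measurements outside the largest group. For every continuous error distribution we prove that the resulting statistic is asymptotically normal if and only if $\nu\to\infty$. If the errors have a density, we obtain an Edgeworth expansion, uniform over all designs, whose remainder $O(\nu^{-3/2})$ cannot be improved. The error of the normal approximation is then $O(1/\nu)$, and for the self-normalized statistic it has exactly this order in every design. No moments, smoothness or non-degeneracy conditions are needed. We also determine the largest possible variance, which shows that the tied-ranks test can exceed its level as soon as there are three groups. Applications are a confidence set that is valid for every sample size and the asymptotic normality of the slope estimate itself.
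\end{abstract}

keywords: Passing-Bablok regression, repeated measurements, errors in variables, Kendall's tau, Edgeworth expansion, unbalanced designs

\section{Introduction}

Suppose that two measurement methods are related by $y=\alpha+\beta x$ and that both are subject to error. Passing-Bablok regression (PBR) \cite{PB} estimates $\beta$ by a shifted median of pairwise slopes. Like Theil-Sen regression \cite{Sen}, it takes its confidence limits from Kendall's rank correlation. For repeated measurements, Baumdicker and H\"olker \cite{BH} introduced the Block-PBR, which uses only slopes between different groups. Their Theorem~1 is a formula for the variance of a signed count $\tilde C$ of these slopes. Their Theorem~2 states that $\tilde C$ is asymptotically normal for a fixed number of groups. It gives no rate.

Much more is known if the groups do not overlap. Then $\tilde C$ is Kendall's score with one tied ranking, an affine function of the number of inversions of a random multiset permutation. Its cumulants are explicit \cite{VMT}. Canfield, Janson and Zeilberger \cite{CJZ} showed that it is asymptotically normal exactly when the number $\nu$ of points outside the largest group diverges. They also proved a local limit theorem with error $O(1/\nu)$ under a growth condition on the largest group. Berry-Esseen bounds and mod-$\phi$ convergence are given in \cite{CV,TT}, and Edgeworth expansions for the untied case in \cite{Pra,Alb}. All of these results concern uniformly distributed permutations and do not cover overlapping groups.

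For ungrouped data, Dufey \cite{Duf} derived PBR from Kendall's tau of scaled and rotated observations. Raymaekers and Dufey \cite{RD} note that the classical variance needs restrictive conditions, and they estimate the variance instead. One can also appeal to the theory of $U$-statistics. It provides central limit theorems for heterogeneous data \cite{HQ} and Berry-Esseen bounds of square-root order for several samples \cite{CS}, provided the linear part does not degenerate. For identically distributed data it provides expansions with remainder $o(1/n)$, under Cram\'er's condition on the linear part and a condition on the quadratic part \cite{BGZ,BG}.

We prove an expansion with remainder $O(\nu^{-3/2})$ that holds simultaneously for all designs and needs only a density of the errors. The criterion $\nu\to\infty$ for asymptotic normality is extended to arbitrary overlap and every continuous error distribution. In particular, non-degeneracy and non-lattice behaviour are proved rather than assumed.

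Our starting point is classical. Conditioning on unordered pairs is the standard way to test bivariate symmetry \cite{BellH}, and Kepner and Randles \cite{KR} used it for Kendall's tau of sums and differences in a single sample. After conditioning, the identity behind Tukey's form of the signed-rank statistic turns our statistic into a weighted sum of independent signs. Expanding such a sum conditionally and then averaging is the approach of Albers, Bickel and van Zwet \cite{ABZ}. The new part is the control of the random weights, uniformly over designs, in Lemmas~\ref{L:nondeg} and~\ref{L:lattice}.

Section~\ref{S2} introduces the model and the statistic. The results are stated in section~\ref{S3}, the main one being Theorem~\ref{T2}. Section~\ref{S4} discusses the consequences for the tied-ranks test, and section~\ref{S5} contains the proofs.

\section{The Block-Passing-Bablok statistic for arbitrary designs}\label{S2}

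\subsection{The model for grouped measurements}

A \emph{design} consists of $m\ge2$ groups with sizes $p_1,\dots,p_m\ge1$ and arbitrary true values $\tilde x_1,\dots,\tilde x_m\in\mathbb R$. Let $n=\sum_kp_k$. Point $i\in\{1,\dots,n\}$ belongs to group $k(i)$ and is given by
\[
x_i=\tilde x_{k(i)}+\varepsilon_i,\qquad y_i=\alpha+\beta\tilde x_{k(i)}+\eta_i,\qquad \beta>0 .
\]
We write $i\sim j$ if $k(i)\ne k(j)$ and set
\[
n_i=n-p_{k(i)},\qquad \nu=n-\max_kp_k,\qquad N=\sum_{k<l}p_kp_l,\qquad e_3=\sum_{k<l<u}p_kp_lp_u .
\]
Ordinary PBR is the case $m=n$. We work with the error model of \cite{BH}, without requiring a mean.

\begin{assumptions}[identically distributed errors]\label{A1}
The variables $\beta\varepsilon_1,\eta_1,\dots,\beta\varepsilon_n,\eta_n$ are iid with a continuous distribution function $F$.
\end{assumptions}

Some statements hold in a larger model, which permits heteroscedastic and correlated errors.

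\begin{assumptions}[exchangeable errors]\label{A2}
The pairs $(\beta\varepsilon_i,\eta_i)$ are independent, each has the same law as $(\eta_i,\beta\varepsilon_i)$, and the variables $\eta_i\pm\beta\varepsilon_i$ have no atoms.
\end{assumptions}

Throughout, $c$ and $C$ are positive constants that \emph{depend only on $F$} and may change from line to line.

\subsection{Counting slopes when groups overlap}

\begin{definition}
For $i\sim j$ let $S_{ij}=(y_i-y_j)/(x_i-x_j)$. For $b>0$ let
\[
T(b)=\sum_{i<j,\ i\sim j}\sgn\big(|y_i-y_j|-b|x_i-x_j|\big),\qquad T=T(\beta),\qquad \sigma^2=\V[T].
\]
Let $\hat\beta$ be the median of the $N$ values $|S_{ij}|$. This is the block version of the equivariant Passing-Bablok estimate studied in \cite{Duf,RD}.
\end{definition}

\begin{remark}[relation to $\tilde C$]\label{R:C}
Let Assumptions~\ref{A1} hold. The count in \cite{BH} is $\tilde C=\#\{S_{ij}>\beta\}-\#\{S_{ij}<\beta\}$. Almost surely
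\[
T=\tilde C+2K_\beta,\qquad K_\beta=\#\{S_{ij}<-\beta\},
\]
and $K_1$ is the offset of Passing and Bablok. For $\beta=1$ the coverage of the Block-PBR interval is determined by $\tilde C+2K_1=T$, see \cite[section~5.3]{BH}, where the offset is then neglected.

This is not possible if groups overlap. Let $\pi_{kl}=\P(x_i<x_j)$ for $k(i)=k$, $k(j)=l$. Since $S_{ij}/\beta$ is a ratio of two iid variables, $\P(S_{ij}<-\beta)=\frac12\P(S_{ij}<0)=\pi_{kl}(1-\pi_{kl})$ and $\E[T]=0$. Hence
\[
\E[\tilde C]=-2\sum_{k<l}p_kp_l\,\pi_{kl}(1-\pi_{kl}).
\]
For two fixed overlapping groups with sizes proportional to $n$, this is of order $n^2$, whereas $\V[\tilde C]=O(n^3)$. So the centring at zero in \cite[Theorem~2(a)]{BH} is correct for $T$ but not for $\tilde C$. Without overlap $K_\beta=0$ and $T=\tilde C$, and the variance is the tied-ranks value \cite{Sen,BH}
\[
\sigma_0^2=\frac1{18}\Big(n(n-1)(2n+5)-\sum_{k}p_k(p_k-1)(2p_k+5)\Big)=\frac{(n+1)N-e_3}{3}.
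\]
In that case the limit theorem of \cite{BH} is contained in Theorem~\ref{T2} below.
\end{remark}

\section{Results}\label{S3}

\begin{definition}\label{D:w}
Let $U_i=y_i-\alpha+\beta x_i$ and $D_i=y_i-\alpha-\beta x_i$. Define $s_i=\sgn D_i$ and
\[
w_i=\sum_{j\sim i}\sgn(U_i-U_j)\,\ind\{|D_j|<|D_i|\},\qquad W=\Big(\sum_{i=1}^nw_i^2\Big)^{1/2}.
\]
Ratios with a power of $W$ in the denominator are set to zero if $W=0$.
\end{definition}

Under the hypothesis $(\alpha,\beta)=(0,1)$ of equivalent methods, $w=(w_1,\dots,w_n)$ can be computed from the data.

\begin{theorem}[distribution and variance of $T$]\label{T1}\quad

(a) Under Assumptions~\ref{A2}, $T=\sum_is_iw_i$ almost surely, and $s_1,\dots,s_n$ are iid uniform signs independent of $w$. In particular, $T$ is symmetric and $\sigma^2=\E[W^2]$.

(b) Under Assumptions~\ref{A1}, every design satisfies
\begin{equation}\label{E:var}
c\,n^2\nu\le\sigma^2\le\sigma_0^2+\tfrac43e_3 .
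\end{equation}

(c) For every design, the supremum of $\sigma^2$ over all $F$ with a density and mean zero equals $\sigma_0^2+\frac43e_3$. The infimum is at most $N\le n\nu$, so the constant in \eqref{E:var} has to depend on $F$.
\end{theorem}

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put
\[
\Delta(X)=\sup_t|\P(X\le t)-\Phi(t)|,\qquad \chi(t)=(t^3-3t)\varphi(t).
\]

\begin{theorem}[asymptotic normality of $T$ and its exact rate]\label{T2}\quad

(a) Let Assumptions~\ref{A1} hold with a fixed $F$. Along any sequence of designs,
\[
\Delta(T/\sigma)\to0\quad\Longleftrightarrow\quad\Delta(T/W)\to0\quad\Longleftrightarrow\quad\nu\to\infty .
\]

(b) Let in addition $F$ have a density. Put $\kappa=\sigma^{-4}\E[T^4]-3$ and $\lambda=\sigma^{-4}\sum_i\E[w_i^4]$. Then for every design $|\kappa|\le C/\nu$, $c/\nu\le\lambda\le C/\nu$, and
\begin{align}
\sup_t\Big|\P(T/\sigma\le t)-\Phi(t)+\frac{\kappa}{24}\chi(t)\Big|&\le C\nu^{-3/2},\label{E:edge1}\\
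\sup_t\Big|\P(T/W\le t)-\Phi(t)-\frac{\lambda}{12}\chi(t)\Big|&\le C\nu^{-3/2}.\label{E:edge2}
\end{align}
Moreover, for every design,
\begin{equation}\label{E:rate}
\Delta(T/\sigma)\le\frac C\nu\qquad\text{and}\qquad\frac c\nu\le\Delta(T/W)\le\frac C\nu .
\end{equation}

(c) If only Assumptions~\ref{A2} hold and $\sigma>0$, then $\Delta(T/\sigma)$ and $\Delta(T/W)$ are at most an absolute constant times $n/\sigma$. Under Assumptions~\ref{A1} they are therefore at most $C\nu^{-1/2}$.
\end{theorem}

\begin{remark}[the remainder is optimal]
The statistic $T$ is an integer and $\P(|T|\le2\sigma)\ge\frac34$, so it has an atom of mass at least $3/(16\sigma+4)$. If no group contains more than half of the points, then $\sigma^2\le n^3\le8\nu^3$. For all these designs, no continuous function approximates the distribution function of $T/\sigma$ to a better order than \eqref{E:edge1}.
\end{remark}

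For inference, let $w_i(a,b)$ be the weights of Definition~\ref{D:w} computed with $(a,b)$ in place of $(\alpha,\beta)$. With new independent uniform signs $s_i'$ and a fixed $\gamma\in(0,1)$, define
\begin{align*}
\mathsf p(a,b)&=\P\Big(\Big|\sum_is_i'w_i(a,b)\Big|\ge|T(b)|\ \Big|\ \text{data}\Big),\\
\mathcal A(b)&=\Big\{a:\ \Big|\sum_i\sgn(y_i-a-bx_i)\Big|\le\sqrt{2n\log(2n/\gamma)}\Big\},\\
I&=\big\{b>0:\ \mathsf p(a,b)>\gamma-\gamma/n\text{ for some }a\in\mathcal A(b)\big\}.
\end{align*}
The unknown intercept is removed here by the method of Berger and Boos \cite{BB}. The two measurement methods are declared different if $\mathsf p(0,1)\le\gamma$.

\begin{corollary}[test and confidence set for $\beta$]\label{C1}\quad

(a) Under Assumptions~\ref{A2}, $\P(\mathsf p(\alpha,\beta)\le\gamma)\le\gamma$ and $\P(\beta\in I)\ge1-\gamma$ for every design.

(b) Under Assumptions~\ref{A1} with a fixed $F$, $\P(\beta\in I)\to1-\gamma$ as $\nu\to\infty$. If $F$ has a density, then $\P(\mathsf p(\alpha,\beta)\le\gamma)\ge\gamma-C\nu^{-3/2}$ for every design.
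\end{corollary}

\begin{corollary}[asymptotic normality of the estimate]\label{C2}
Let Assumptions~\ref{A1} hold with fixed $\beta$ and a fixed $F$ that has a finite mean and a square-integrable density. Let $\psi$ be the density of $\eta_1-\eta_2$, let $d_{kl}=\beta(\tilde x_k-\tilde x_l)$, and set
\[
\Gamma=2\sum_{k<l}p_kp_l\int|z|\,\psi(z-d_{kl})\big(\psi(z-d_{kl})+\psi(z+d_{kl})\big)\,dz .
\]
If $\nu\to\infty$ and the true values stay in a bounded interval, then $\sigma/\Gamma$ is of exact order $\nu^{-1/2}$,
\[
\frac\Gamma\sigma\cdot\frac{\hat\beta-\beta}{\beta}\ \xrightarrow{\,d\,}\ \mathcal N(0,1)\qquad\text{and}\qquad\sup_{b\in I}|b-\beta|=O_{\P}(\nu^{-1/2}).
\]
For $\beta=1$ the normal limit also holds for the shifted median of \cite{BH}, with the term $\psi(z+d_{kl})$ omitted from $\Gamma$.
\end{corollary}

\section{Discussion and comparison with the tied-ranks test}\label{S4}

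In \cite{BH} the test based on $\sigma_0^2$ is described as conservative for overlapping groups. For two groups $e_3=0$, and Theorems~\ref{T1} and~\ref{T2} confirm this asymptotically. For every design with three or more groups, however, there are error distributions with $\sigma^2>\sigma_0^2$.

To quantify the effect, fix $m$ groups of equal size with fixed true values, and let $n\to\infty$. By \eqref{E:w2} below, $\sigma^2/n^3$ converges. By the proof of Theorem~\ref{T1}(c), the supremum of the limit over $F$ is $\frac13(1-1/m)^2$. Since $\sigma_0^2/n^3\to\frac19(1-1/m^2)$, the supremum of the variance ratio is $3(m-1)/(m+1)$. Table~\ref{tab} lists the resulting levels. They are approached by strongly skewed errors that are large compared with the distances between groups, so they describe the worst case and not the typical one. The test of Corollary~\ref{C1} keeps its level in all these cases.

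\begin{table}[ht]
\centering
\begin{tabular}{lcccccc}
number of groups $m$&2&3&5&10&50&$\to\infty$\\\hline
supremum of $\lim\sigma^2/\sigma_0^2$&1&1.5&2&2.45&2.88&3\\
supremum of the asymptotic level&.050&.110&.166&.211&.248&.258
\end{tabular}
\caption{Worst case of the tied-ranks test at nominal level $.05$. The last row is $2\Phi\big(-1.96\sqrt{(m+1)/(3m-3)}\big)$.}\label{tab}
\end{table}

For planning a study, \eqref{E:rate} identifies $\nu$ as the effective sample size. Further repetitions of the most frequently measured sample cannot improve the order of the normal approximation to $T/W$.

Our constants $c$ and $C$ are not explicit. For continuous $F$ without a density we prove the rate $\nu^{-1/2}$ and leave open whether $1/\nu$ holds. As in \cite{PB,BH}, the ratio of the error scales is assumed to equal $\beta$.

\section{Proofs}\label{S5}

We use four standard inequalities. In the first two, $Z$ is a bounded function of independent variables.
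\begin{itemize}
\item McDiarmid \cite[Theorem~6.2]{BLM}: if changing the $j$-th variable changes $Z$ by at most $c_j$, then $\P(\pm(Z-\E Z)\ge z)\le\exp(-2z^2/\sum_jc_j^2)$ for $z>0$.
\item Efron-Stein \cite[Theorem~3.1]{BLM}: $\V[Z]\le\frac12\sum_j\E[(Z-Z_j')^2]$, where $Z_j'$ is obtained by resampling the $j$-th variable.
\item Berry-Esseen \cite[XVI.5]{Fel}: if $a_i$ are constants with $\sum_ia_i^2=1$, then $\Delta(\sum_ia_is_i)\le6\sum_i|a_i|^3$.
\item Esseen's smoothing inequality \cite[XVI.3]{Fel}: let $G_1$ be a distribution function with mean zero and $G_2=\Phi+a\chi$ with $|a|\le1$. Their Fourier-Stieltjes transforms satisfy, for $\Theta>0$,
\[
\sup|G_1-G_2|\le\frac1\pi\int_{-\Theta}^\Theta|\hat G_1(s)-\hat G_2(s)|\frac{ds}{|s|}+\frac{24\sup|G_2'|}{\pi\Theta}.
\]
Here $\hat G_2(s)=e^{-s^2/2}(1-as^4)$.
\end{itemize}

Fix a largest group. Its points have $n_i=\nu$, and the other $\nu$ points have $\max\{\nu,n/2\}\le n_i\le n$. Hence
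\begin{equation}\label{E:count}
|w_i|\le n_i,\qquad\sum_in_i^r\le2n^r\nu\quad(r\ge1),\qquad n\nu/2\le N\le n\nu .
\end{equation}

Under Assumptions~\ref{A1} we use the following notation. Write $U_i=\mu_i+\xi_i$ with $\mu_i=2\beta\tilde x_{k(i)}$ and $\xi_i=\eta_i+\beta\varepsilon_i$. Let $G$ be the continuous distribution function of $|D_i|$ and put $R_i=G(|D_i|)$. The pairs $(\xi_i,R_i)$ are iid copies of a pair $(\xi,R)$ with $R$ uniform on $[0,1]$. Almost surely the $R_i$ are ordered like the $|D_i|$.

Changing the signs of all $x_i$, all $y_i$ and $\alpha$ preserves $T$ and the $|w_i|$, and replaces $F$ by its mirror image. We choose all constants to work for both distributions. We may then assume that at least half of the points outside the largest group have a true value not exceeding that of the largest group. Number the points outside the largest group $1,\dots,\nu$ by increasing true value. For an integer $1\le q\le\lceil\nu/2\rceil$ this gives
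\begin{equation}\label{E:order}
\mu_j\ge\mu_i\qquad\text{whenever } i\le q<j .
\end{equation}
For $i\le q$ define
\[
J_i=\{j>q:\ j\sim i\},\qquad V_i(u,r)=\sum_{j\in J_i}\sgn(\mu_i+u-U_j)\ind\{R_j<r\}.
\]
Then $|J_i|\ge n/2-(q-1)$. The function $V_i$ depends only on the points $j>q$, and $V_i(\xi_i,R_i)$ is their contribution to $w_i$.

\subsection{Proof of Theorem \ref{T1}}

The lower bound rests on the following lemma. For a probability measure $M$ on $[0,\infty]$, let $\mu$ have law $M$ and be independent of $(\xi,R)$, and put
\[
g_M(u,r)=\E[\sgn(u-\xi-\mu)\ind\{R<r\}]=2\,\P(\xi+\mu<u,\ R<r)-r .
\]

\begin{lemma}\label{L:nondeg}
For every continuous $F$ we have $\rho:=\inf_M\big(\E[g_M(\xi,R)^2]\big)^{1/2}>0$.
\end{lemma}

\begin{proof}
As $\xi$ has no atoms, $z\mapsto\P(\xi+z<u,R<r)$ is continuous on $[0,\infty]$. So $g_M(u,r)$ is continuous in $M$ under weak convergence, and by dominated convergence so is $\E[g_M(\xi,R)^2]$. The set of all $M$ is compact. It therefore suffices to derive a contradiction from the assumption that some $g=g_M$ satisfies $g(\xi,R)=0$ almost surely. Note that $g$ is non-decreasing in $u$ and Lipschitz in $r$, and that $g(-\infty,r)=-r$.

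First, if $g(u,r_0)<0$, then $g(u,r)<0$ for all $r\in[r_0,1]$. Otherwise let $r_1>r_0$ be the first zero of $g(u,\cdot)$ after $r_0$. On $\{r_0\le R<r_1\}$ we have almost surely $g(u,R)<0=g(\xi,R)$, hence $\xi+\mu\ge\xi>u$. This gives $g(u,r_1)=g(u,r_0)-(r_1-r_0)<0$, which is impossible. Consequently
\[
\ell(r)=\sup\{u:\ g(u,r)<0\}\in(-\infty,\infty]
\]
is non-decreasing on $(0,1]$. Also $\xi\ge\ell(R)$ almost surely, because $g(\xi,R)=0$.

Second, write $\xi=e+e'$ and $R=G(|e-e'|)$ with $e,e'$ iid with law $F$. For fixed $e'$, the function $e\mapsto e+e'-\ell(G(e'-e))$ on $\{e<e'\}$ is strictly increasing where it is finite, so it has at most one zero. By continuity of $F$ and symmetry in $e,e'$,
\begin{equation}\label{E:strict}
\xi>\ell(R)\quad\text{almost surely.}
\end{equation}

Third, $g(u,r)=\int_0^r\big(2\P(\xi+\mu<u\mid R=r')-1\big)dr'$. The derivative of a Lipschitz function vanishes almost everywhere on its zero set. Thus, for almost every $r$ and all rational $u$,
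\[
g(u,r)=0\quad\Longrightarrow\quad\P(\xi<u\mid R=r)\ge\P(\xi+\mu<u\mid R=r)=\tfrac12 .
\]
By \eqref{E:strict}, for almost every $r$ there is $u_r>\ell(r)$ with $g(u_r,r)=0$. Then $g(\cdot,r)$ vanishes on $(\ell(r),u_r]$. Letting rational $u$ decrease to $\ell(r)$ gives $\P(\xi\le\ell(r)\mid R=r)\ge\frac12$ for almost every $r$. This contradicts \eqref{E:strict}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
(a) We have $(U_i-U_j)(D_i-D_j)=(y_i-y_j)^2-\beta^2(x_i-x_j)^2$, and therefore
\[
T=\sum_{i<j,\ i\sim j}\sgn(U_i-U_j)\sgn(D_i-D_j).
\]
Almost surely the $|D_i|$ are distinct and non-zero. If $|D_j|<|D_i|$, then $\sgn(D_i-D_j)=s_i$. Assigning each pair to its member with the larger $|D_i|$ gives $T=\sum_is_iw_i$. Exchanging $\beta\varepsilon_i$ and $\eta_i$ preserves the joint law, fixes $(U_i,|D_i|)$ and reverses $s_i$. So the signs are uniform and independent given all $(U_i,|D_i|)$, and these pairs determine $w$.

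(b) Expanding the square gives
\begin{equation}\label{E:w2}
\E[w_i^2]=\frac{n_i}2+\sum_{j,l\sim i,\ j\ne l}\E\big[\sgn(U_i-U_j)\sgn(U_i-U_l)\ind\{R_j<R_i,\ R_l<R_i\}\big].
\end{equation}
Each expectation in the sum is at most $\frac13$. With $\sum_in_i=2N$ and $\sum_in_i^2=nN+3e_3$ we obtain $\sigma^2\le\frac13(n+1)N+e_3=\sigma_0^2+\frac43e_3$.

For the lower bound note that $\rho\le1$ and take $q=\lceil\rho\nu/8\rceil$. Then $q-1\le\rho n/8$ and $|J_i|\ge3n/8$ for $i\le q$. By \eqref{E:order}, the empirical distribution $M$ of $(\mu_j-\mu_i)_{j\in J_i}$ lives on $[0,\infty)$, and
\[
\E[V_i(\xi_i,R_i)\mid\xi_i,R_i]=|J_i|\,g_M(\xi_i,R_i).
\]
Jensen's inequality, Lemma~\ref{L:nondeg} and $|w_i-V_i(\xi_i,R_i)|\le q-1$ give $(\E[w_i^2])^{1/2}\ge\rho n/4$. Summing over $i\le q$,
\begin{equation}\label{E:lower}
\sigma^2\ge cn^2\nu\qquad\text{and}\qquad\sum_i\E[w_i^4]\ge cn^4\nu .
\end{equation}

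(c) Fix the design. Let $X$ be uniform on $[0,1]$ and let $F$ be the law of $e^{AX}-\E[e^{AX}]$. Use the same $2n$ uniform variables for all $A$, and let $X_i^*$ be the larger of the two that belong to point $i$. As $A\to\infty$, almost surely both $|D_i|$ and $U_i+2\E[e^{AX}]$ equal $(1+o(1))e^{AX_i^*}$. So the $U_i$ are eventually ordered like the $|D_i|$. Each expectation in the sum in \eqref{E:w2} then tends to $\frac13$, and the upper bound is approached.

Next let $F$ be the law of $\pm(e^{2A}-e^{AX})$ with an independent uniform sign. Now one of $|\xi_i|$ and $|D_i|$ equals $(1+o(1))e^{AX_i^*}$, and the other equals $2e^{2A}-(1+o(1))e^{AX_i^*}$. Thus the $|\xi_i|$ are eventually in the reverse order of the $|D_i|$, with gaps tending to infinity. It follows that eventually
\[
w_i=-\sum_{j\sim i}\sgn(\xi_j)\ind\{|D_j|<|D_i|\}.
\]
Since $F$ is symmetric, the $\sgn(\xi_j)$ are iid uniform signs independent of all $|D_l|$. Hence $\E[w_i^2]\to n_i/2$ and $\sigma^2\to N$.
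\end{proof}

\subsection{Proof of Theorem \ref{T2}}

Given $w$, the characteristic function of $T$ is $\prod_i\cos(\theta w_i)$. We need it to be small up to frequencies of constant order.

\begin{lemma}\label{L:lattice}
Let Assumptions~\ref{A1} hold and let $F$ have a density. There are $\theta_0,\nu_0>0$, depending only on $F$, such that every design with $\nu\ge\nu_0$ satisfies
\[
\E\Big[\prod_i|\cos(\theta w_i)|\Big]\le Ce^{-c\nu}\qquad\text{for }1/n\le\theta\le\theta_0 .
\]
\end{lemma}

\begin{proof}
We will condition until each of $R_1,\dots,R_q$ has only two possible values. For many $i$, the two resulting values of $\theta w_i$ cannot both be close to $\pi\mathbb Z$.

\emph{Step 1: choice of bins.} The pair $(\xi,|D_1|)$ has a density, and $|D_1|$ is almost surely a function of $R$. (Here we take $(\xi,R)=(\xi_1,R_1)$.) So the conditional law of $\xi$ given $R$ has a density, and $(\xi,R)$ has a density $f(u,r)$, which we extend by zero to $\mathbb R^2$.

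For $h\in\{\frac12,\frac14,\dots\}$ divide $[0,1)$ into bins of length $2h$. Let $B_h$ be the set of $(u,r)$ such that $r$ lies in the left half of its bin and
\begin{equation}\label{E:B}
0<\tfrac12f(u,r)\le f(u,r+h)\le2f(u,r),\qquad\P(\xi<u,\ r\le R<r+h)\le h/3 .
\end{equation}
The probability that $(\xi,R)$ violates the first condition is at most $2\iint|f(u,r+h)-f(u,r)|\,du\,dr$, which tends to zero with $h$. Let $\Lambda(u,r)=\int_{-\infty}^uf(u',r)\,du'$. By Lebesgue's differentiation theorem and Fubini's theorem,
\[
h^{-1}\P(\xi<u,\ r\le R<r+h)\to\Lambda(u,r)\qquad\text{for almost every }(u,r).
\]
The variable $\Lambda(\xi,R)$ is uniform and independent of $R$. So with probability $\frac16$, $R$ lies in a left half and $\Lambda(\xi,R)<\frac13$. Consequently there is $h_0\le\frac12$, depending only on $F$, with
\begin{equation}\label{E:Bh}
\P\big((\xi,R)\in B_h\big)\ge\tfrac17\qquad\text{for }h\le h_0 .
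\end{equation}

Let $h$ be the largest power of $\frac12$ not exceeding $\min\{h_0,1/(n\theta)\}$, and put $H=nh$. Then $H\ge\frac12\min\{h_0\nu_0,1/\theta_0\}$. Choosing $\nu_0$ large and $\theta_0$ small, we have
\[
H\ge10^8\qquad\text{and}\qquad h_0/2\le\theta H\le1 .
\]
Take $q=\lfloor\nu/10^5\rfloor\ge1$, so that $|J_i|\ge3n/8$. For $i\le q$ let $r_i=R_i$ if $R_i$ lies in the left half of its bin, and $r_i=R_i-h$ otherwise.

\emph{Step 2: the points $j>q$.} For $i\le q$ and $(u,r)\in B_h$ consider
\[
Y_i(u,r)=V_i(u,r)-V_i(u,r+h)=\sum_{j\in J_i}\sgn(\xi_j+\mu_j-\mu_i-u)\ind\{r\le R_j<r+h\}.
\]
The summands are independent with second moment $h$. By \eqref{E:order} and \eqref{E:B} their means lie in $[h/3,h]$. Thus $H/8\le\E[Y_i(u,r)]\le H$ and $\V[Y_i(u,r)]\le H$. Let
\[
Z=\frac1q\sum_{i\le q}\iint_{B_h}\big|Y_i(u,r)-\E[Y_i(u,r)]\big|\,f(u,r)\,du\,dr .
\]
Then $\E[Z]\le\sqrt H\le10^{-4}H$. Replacing $(\xi_j,R_j)$ by $(\xi_j',R_j')$ changes $Y_i(u,r)$ by at most $\ind\{r\le R_j<r+h\}+\ind\{r\le R_j'<r+h\}$. As $R$ is uniform, it changes $Z$ by at most $2h=2H/n$. By McDiarmid's inequality, $\P(Z>H/5000)\le e^{-cn}$.

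Call $i\le q$ \emph{regular} if
\[
(\xi_i,r_i)\in B_h\qquad\text{and}\qquad H/10\le Y_i(\xi_i,r_i)\le3H/2 .
\]
On $B_h$ the second condition holds whenever $Y_i$ is within $H/40$ of its mean. Given the points $j>q$, the events that $i$ is regular are independent. By \eqref{E:Bh} and Markov's inequality their average probability is at least $\frac17-40Z/H$, which exceeds $\frac18$ if $Z\le H/5000$. By McDiarmid's inequality again, at least $q/10$ indices are regular, except with probability $Ce^{-c\nu}$.

\emph{Step 3: the points $j\le q$.} Let $q_b$ be the number of $i\le q$ with $R_i$ in bin $b$, and let $Z'=\sum_b(q_b-H/200)_+$. Since $(z-a)_+\le z(z-1)/a$ for integers $z\ge0$ and $a\ge1$,
\[
\E[Z']\le\frac{200}H\,q^2\,2h=\frac{400q^2}n\le\frac q{250}.
\]
Changing one point changes $Z'$ by at most $1$, so $\P(Z'>q/40)\le e^{-cq}$. At most $2Z'$ indices lie in bins with $q_b>H/100$. Call $i$ \emph{good} if it is regular and its bin has $q_b\le H/100$. Then at least $q/20$ indices are good, except with probability $Ce^{-c\nu}$.

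\emph{Step 4: the remaining randomness.} Let $\mathcal F$ be generated by the points $j>q$ and by $(\xi_i,r_i)_{i\le q}$. The set of good indices is $\mathcal F$-measurable. Given $\mathcal F$, the variables $R_i\in\{r_i,r_i+h\}$ are independent, with probabilities proportional to $f(\xi_i,r_i)$ and $f(\xi_i,r_i+h)$. For good $i$ both probabilities are at least $\frac13$.

Let $a_i$ be the contribution to $w_i$ of the points $j\le q$ in bins below that of $i$. It is $\mathcal F$-measurable, and higher bins contribute nothing. So for good $i$,
\[
|w_i-a_i-V_i(\xi_i,R_i)|\le H/100 .
\]
The two possible values of $\theta(a_i+V_i(\xi_i,R_i))$ differ by $\theta Y_i(\xi_i,r_i)\in[\theta H/10,3/2]$. The sine of this difference is at least $\frac2\pi\theta H/10\ge\theta H/16$. Since $|\sin(z-z')|\le|\sin z|+|\sin z'|$, one of the two values has a sine of modulus at least $\theta H/32$. If $R_i$ takes the corresponding value, then, whatever the other $R_j$ are,
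\[
|\sin(\theta w_i)|\ge\theta H\big(\tfrac1{32}-\tfrac1{100}\big)\ge h_0/100 .
\]
On the event that at least $q/20$ indices are good, we conclude that
\[
\E\Big[\prod_i|\cos(\theta w_i)|\ \Big|\ \mathcal F\Big]\le\Big(\tfrac23+\tfrac13\sqrt{1-h_0^2/10^4}\Big)^{q/20}\le Ce^{-c\nu}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Put $v=W^2/\sigma^2$ and $L=\sum_iw_i^4/W^4$. Then $\E[v]=1$ and $0\le L\le1$. We prove (c), (a) and (b) in this order.

(c) Resample point $j$ and mark the new quantities with a prime. Each $w_i$ with $i\ne j$ changes by at most $2$, so
\[
|W^2-W'^2|\le n(|w_j|+|w_j'|)+2\sqrt n\,(W+W').
\]
The second moment of the right side is at most $8n^2\E[w_j^2]+32n\sigma^2$. The Efron-Stein inequality gives $\V[v]\le20n^2/\sigma^2$. On $\{v\ge\frac12\}$, the Berry-Esseen theorem shows that the conditional distribution function of $T/W$ given $w$ is within $6n/W\le9n/\sigma$ of $\Phi$. On the same event $|\Phi(t/\sqrt v)-\Phi(t)|\le|v-1|$ for all $t$. Finally $\P(v<\frac12)\le2\E|v-1|\le2\sqrt{20}\,n/\sigma$. Taking expectations proves the bounds of order $n/\sigma$, and \eqref{E:lower} gives the last statement.

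(a) Sufficiency of $\nu\to\infty$ follows from (c). Suppose that $\nu$ is bounded along a subsequence. Then $|T/\sigma|\le N/\sigma\le C\sqrt\nu$ is bounded, so $T/\sigma$ has no standard normal limit. By Theorem~\ref{T1}(a), \eqref{E:count} and \eqref{E:lower},
\[
\E[(T/W)^4]\le3-2\E[L]\le3-\frac{2\sum_i\E[w_i^4]}{(2n^2\nu)^2}\le3-\frac c\nu,\qquad\E[(T/W)^6]\le15 .
\]
The fourth powers are uniformly integrable and their means stay away from $3$. So $T/W$ has no standard normal limit either.

(b) In this part the constants in $O(\cdot)$ depend only on $F$. Changing point $j$ changes $W^2$ by at most $n_j^2+4\sum_in_i\le n_j^2+8n\nu$. By \eqref{E:count}, the squares of these bounds sum to at most $132n^4\nu$. McDiarmid's inequality and \eqref{E:lower} give $\P(|v-1|\ge z)\le2e^{-c\nu z^2}$. With $\Omega=\{v\ge\frac12\}$ we get
\begin{equation}\label{E:v}
\P(\Omega^c)\le2e^{-c\nu},\qquad\E[|v-1|^r]\le C\nu^{-r/2}\quad(r=1,2,3).
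\end{equation}
The bounds on $\lambda$ follow from \eqref{E:count} and \eqref{E:lower}. Since $\E[T^4\mid w]=3W^4-2\sum_iw_i^4$,
\begin{equation}\label{E:kappa}
\kappa=3\V[v]-2\lambda=O(1/\nu).
\end{equation}

We next show that
\begin{equation}\label{E:delta}
\delta:=\sup_t\Big|\P(T/W\le t\mid w)-\Phi(t)-\frac L{12}\chi(t)\Big|\qquad\text{satisfies}\qquad\E[\delta]\le C\nu^{-3/2}.
\end{equation}
As $\delta$ is bounded, we may assume $\nu\ge\max\{\nu_0,1/\theta_0\}$ and work on $\Omega$. There $W\ge cn\sqrt\nu$, so that $L\le C/\nu$ and $\sum_iw_i^6/W^6\le C/\nu^2$. Apply the smoothing inequality given $w$ with $\Theta=W\theta_0\nu/n\ge c\nu^{3/2}$. Writing $s=\theta W$, we obtain
\[
\delta\le\frac2\pi\int_0^{\theta_0\nu/n}\Big|\prod_i\cos(\theta w_i)-e^{-s^2/2}\Big(1-\frac{Ls^4}{12}\Big)\Big|\frac{d\theta}\theta+C\nu^{-3/2}.
\]

For $\theta\le1/n$ we have $|\theta w_i|\le1$ for all $i$. The Taylor series of $\log\cos$ gives $\prod_i\cos(\theta w_i)=e^{-s^2/2-z}$ with $0\le z\le CLs^4$ and $z=Ls^4/12+O(s^6/\nu^2)$. Since $|e^{-z}-1+z|\le z^2/2$, the modulus in the integral is at most $C\nu^{-2}(s^6+s^8)e^{-s^2/2}$. This range contributes $O(\nu^{-2})$.

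For $1/n\le\theta\le\theta_0\nu/n$ we have $s\ge c\sqrt\nu$, so the Gaussian term is $O(e^{-c\nu})$. By Lemma~\ref{L:lattice}, the expected modulus of the product is also $O(e^{-c\nu})$. By Fubini's theorem, this range contributes $O(e^{-c\nu}\log\nu)$ in expectation. This proves \eqref{E:delta}.

We have $\lambda=\E[Lv^2]$, and $v\le C$ by \eqref{E:count} and \eqref{E:lower}. Hence \eqref{E:v} gives
\[
|\E[L]-\lambda|\le C\nu^{-1}\E|v-1|+C\,\P(\Omega^c)\le C\nu^{-3/2}.
\]
Together with \eqref{E:delta} this proves \eqref{E:edge2}.

For $r\ge1$, the $r$-th derivatives of $\Phi(t/\sqrt v)$ and $\chi(t/\sqrt v)$ in $v$ are $v^{-r}$ times bounded functions of $t/\sqrt v$. On $\Omega$ we have $T/\sigma=\sqrt v\,T/W$, and Taylor expansion at $v=1$ gives, uniformly in $t$,
\begin{align*}
\P(T/\sigma\le t\mid w)={}&\Phi(t)-\frac{t\varphi(t)}2(v-1)+\Big(\frac L{12}-\frac{(v-1)^2}8\Big)\chi(t)\\
&+O\Big(\delta+|v-1|^3+\frac{|v-1|}\nu\Big).
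\end{align*}
On $\Omega^c$ the same formula holds trivially, because all terms are bounded and $|v-1|\ge\frac12$. Taking expectations and using \eqref{E:v}, \eqref{E:kappa} and \eqref{E:delta} proves \eqref{E:edge1}.

The two expansions give the upper bounds in \eqref{E:rate}. They also give the lower bound for $\nu\ge\nu_1$, where $\nu_1$ depends only on $F$. By (a), the infimum of $\Delta(T/W)$ over all designs with $\nu<\nu_1$ is positive. Decreasing $c$ completes the proof.
\end{proof}

\subsection{Proofs of Corollaries \ref{C1} and \ref{C2}}

\begin{proof}[Proof of Corollary \ref{C1}]
By Theorem~\ref{T1}(a), $\mathsf p(\alpha,\beta)$ is the conditional tail function of $|T|$ given $w$, evaluated at $|T|$. So $\P(\mathsf p(\alpha,\beta)\le\gamma\mid w)$ is at most $\gamma$, and falls short of $\gamma$ by at most the largest conditional atom of $|T|$. This atom is at most $4\delta$, and \eqref{E:delta} applies if $F$ has a density. This proves both statements about the test.

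McDiarmid's inequality for $\sum_is_i$ gives $\P(\alpha\notin\mathcal A(\beta))\le\gamma/n$. Therefore $\P(\beta\notin I)\le\gamma/n+(\gamma-\gamma/n)=\gamma$.

Now let Assumptions~\ref{A1} hold and $\nu\to\infty$. Since $D_1$ is a difference of iid variables, it is symmetric and $\P(|D_1|<z)>0$ for every $z>0$. By the law of large numbers and monotonicity in $a$, we have $\alpha\in\mathcal A(\beta)\subset[\alpha-z,\alpha+z]$ with probability tending to one. For $|a-\alpha|\le z$, the difference $|w_i(a,\beta)-w_i|$ is at most the number of $j\sim i$ with $\big||D_i|-|D_j|\big|\le2z$. Thus
\[
\E\Big[\sup_{|a-\alpha|\le z}\sum_i(w_i(a,\beta)-w_i)^2\Big]\le2n^2\nu\;\P\big(\big||D_1|-|D_2|\big|\le2z\big),
\]
and the last probability tends to zero with $z$. By \eqref{E:lower} and $\V[v]\to0$, it follows that $\sigma^{-2}\sum_iw_i(a,\beta)^2\to1$ in probability, uniformly over $a\in\mathcal A(\beta)$. The Berry-Esseen theorem gives $\mathsf p(a,\beta)=2\Phi(-|T|/\sigma)+o_{\P}(1)$ uniformly over these $a$. Theorem~\ref{T2}(a) yields $\P(\beta\in I)\to1-\gamma$.
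\end{proof}

\begin{proof}[Proof of Corollary \ref{C2}]
The density $\psi$ is even, bounded and continuous. For a pair from groups $k$ and $l$ we have $S_{ij}/\beta=(d+\zeta')/(d+\zeta)$, where $d=d_{kl}$ and $\zeta,\zeta'$ are iid with density $\psi$. This ratio has the density
\[
\omega_d(z)=\E\big[|d+\zeta|\,\psi(z(d+\zeta)-d)\big].
\]
It is jointly continuous in $(d,z)$ because $\E|\zeta|<\infty$, and $\omega_d(1)>0$. We have $\Gamma=2\sum_{k<l}p_kp_l(\omega_{d_{kl}}(1)+\omega_{d_{kl}}(-1))$. As the $d_{kl}$ are bounded, $\Gamma$ is of exact order $N$. By \eqref{E:count} and \eqref{E:lower}, $\sigma/\Gamma$ is of exact order $\nu^{-1/2}$.

Fix $t$ and put $b_t=\beta(1+t\sigma/\Gamma)$. Almost surely $T-T(b_t)$ equals $2\sgn(t)$ times the number of pairs with $|S_{ij}|$ between $\beta$ and $b_t$. By uniform continuity of $\omega$ on compact sets, its mean is $t\sigma(1+o(1))$. Each pair shares a point with fewer than $2n$ pairs, so its variance is $O(n\sigma)=o(\sigma^2)$. Hence
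\begin{equation}\label{E:lin}
T(b_t)/\sigma=T/\sigma-t+o_{\P}(1).
\end{equation}
Up to null sets, $\{T(b_t)<0\}\subset\{\hat\beta\le b_t\}\subset\{T(b_t)\le0\}$. Theorem~\ref{T2}(a) gives $\P(\hat\beta\le b_t)\to\Phi(t)$.

By McDiarmid's inequality and \eqref{E:count}, $\mathsf p(a,b)\le2\exp(-T(b)^2/(4n^2\nu))$. So every $b\in I$ satisfies $|T(b)|\le C\sigma\sqrt{\log(4/\gamma)}$. Since $T(b)$ is non-increasing in $b$, the claim on $I$ follows from \eqref{E:lin} with large $|t|$.

For $\beta=1$ and the shifted median, replace $T(b)$ by $\#\{S_{ij}>b\}-\#\{S_{ij}<b\}+2K_1$. This function equals $T$ at $b=1$ and changes sign at the shifted median. The same argument applies with $S_{ij}$ in place of $|S_{ij}|$, which removes the term $\omega_d(-1)$.
\end{proof}

\end{document}
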